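# EMBEDDINGS THAT REACH A LOCAL MINIMIZER WITHOUT JUMPS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The curve of critical points of an embedding may end at a saddle point or a maximizer, so local minimizers are usually sought by leaving the curve with descent jumps. We show that jumps are unnecessary for objectives of the form $f=\sum_{i=1}^{n-1}f_i(x,y_i)$, a class that contains every function of two variables. The data are assumed smooth and generic, with a gradient pointing outwards on the boundary of a cube. We construct one embedding in $9n+4$ variables, given by a fixed semialgebraic expression in finitely many derivatives and divided differences of the data. For almost every value of its parameter it is JJT-regular, and its curve ends at a strict local minimizer of $f$ lying below the starting point. If the expression need not be semialgebraic, a strict local minimizer can be reached for every Morse function with the same boundary behaviour. These are existence results, with no bound on the length of the curve.

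**Keywords:** Embedding, pathfollowing, JJT-regular, local minimizer, jumps, reversible computation.

**AMS Subject Classification:** 90C31, 90C26, 65H20.

## 1. INTRODUCTION

An embedding replaces an optimization problem $P$ by a family $P(t)$, $t\in[0,1]$, in which $P(0)$ is trivial and $P(1)$ is equivalent to $P$. One then follows the curve of critical points that starts at the solution of $P(0)$.

Bouza-Allende and Guddat [4] proved that the multiplier embedding of [8] is generically regular in the sense of Jongen, Jonker and Twilt [12], so that turning points are its only singularities. They treated inequality constraints in [5]. In [4] they also asked whether a solution can still be expected when singular points occur, and gave an example where it is found.

Regularity alone does not answer this question. The theory of probability-one homotopies [7], [15] yields a stationary point. In the unconstrained case it also fixes the parity of the Morse index, but even in the plane the end point can be a maximizer (Section 4). The usual remedy is to stop at each turning point and jump to another branch by a descent method [11]. It is observed in [8] that in the worst case all components of the critical set have to be found.

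We ask whether one curve, followed without jumps, can be guaranteed to end at a local minimizer. The embedding may have auxiliary variables, as multiplier embeddings do, and may evaluate the data at several points. Its formula must not depend on the problem.

An arbitrary smooth formula can hide an infinite list of starting points, and this gives a positive answer in every dimension (Theorem 3). The question is harder for a semialgebraic formula, which contains no such list and no unbounded counter, although the number of jumps needed is unbounded. Our main result (Theorem 1) answers it positively for generic objectives
$$f(x,y_1,\dots,y_r)=\sum_{i=1}^r f_i(x,y_i),\qquad n=r+1,\tag{1}$$
whose gradient points outwards on the boundary of a cube. No convexity is assumed in any variable, and $r=1$ is the general problem in two variables. We know of no earlier embedding with this guarantee.

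The difficulty is that a curve can be followed backwards, whereas a jump forgets where it came from. We choose the jumps so that each branch can be found again from the next one (Lemma 2). We then turn the resulting procedure into a single curve, and that curve into a curve of critical points.

Several ideas come from earlier work. Curves of fibrewise critical points, linked through the fibres at their folds, occur in Diener's trajectory nets [9] and Canny's roadmaps [6]. Copying a result and undoing the computation is due to Bennett [1]. Walking around the tree of configurations of a deterministic machine is the method of Lange, McKenzie and Tapp [14]. Computations were encoded in homotopy paths in [10] to prove hardness results, and searching the plane with finitely many markers is the subject of [2]. The complexity of avoiding saddle points is a different question, see [13].

Section 2 fixes the notation. Section 3 presents the descent rule and the passage from procedures to homotopies. Section 4 contains two examples, and Section 5 the theorems.

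## 2. PRELIMINARY ASPECTS AND NOTATIONS

For an unconstrained family $P(t):\ \min_z\Phi(z,t)$, put $\Sigma_{gc}=\{(z,t):\nabla_z\Phi=0\}$. A point of $\Sigma_{gc}$ is

- of **Type 1** if $\nabla_z^2\Phi$ is nonsingular;
- of **Type 3** if the kernel of $\nabla_z^2\Phi$ is spanned by one vector $v$, with $v\cdot\partial_t\nabla_z\Phi\ne0$ and $D_z^3\Phi(v,v,v)\neq0$.

Under the first two requirements for Type 3, $\Sigma_{gc}$ is locally a regular curve. The third then says that $t$ has a nondegenerate extremum on this curve. The family is *JJT-regular* if only these two types occur [11], [12].

The data are always of class $C^\infty$, and $k\ge4$ is a fixed integer that may be taken as large as needed.

**Definition 1:** A *reading* is a divided difference, taken in each variable separately, of a partial derivative of a data function, with nodes among the unknowns. Nodes may coincide. A map is *tame* if it is a semialgebraic $C^k$ function, independent of the data, of the unknowns and finitely many readings.

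Values of the data and of their derivatives are readings. A reading is a smooth function of the unknowns, and its derivatives are linear combinations of readings.

**Definition 2:** A homotopy $G:\mathbb R^M\times[0,1]\to\mathbb R^M$ *carries* $z$ to $z'$ if its zero set contains a compact arc from $(z,0)$ to $(z',1)$ such that:

- $DG$ has full rank along the arc;
- the arc meets $s=0$ and $s=1$ only at its ends;
- $z$ and $z'$ are regular zeros of $G(\cdot,0)$ and $G(\cdot,1)$.

Such an arc is a connected component of the zero set. Tame homotopies can be reversed. They can also be concatenated, after a change of $s$ that is flat to order $k$ at the ends.

We say that unknowns are *held* by some equations if they sit at a regular zero of them. Unknowns held by equations that involve neither $s$ nor the other unknowns may be treated as constants. The *linear homotopy* from $E$ to $E'$ is $(1-s)E+sE'$. It carries a common zero to itself if all convex combinations of the two Jacobians there are nonsingular.

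**Lemma 1:** Let $\Gamma$ be a compact arc of regular zeros of $F:\mathbb R^M\to\mathbb R^{M-1}$. Let $A$ and $B$ be functions with $AB>0$ in the interior of $\Gamma$. Suppose that, along $\Gamma$, $A$ has a simple zero at the first end, where $B\ne0$, and $B$ has a simple zero at the last end, where $A\ne0$. Then $(F,(1-s)A-sB)$ carries the first end to the last.

**Proof:** The arc is the graph of $s=A/(A+B)$ over $\Gamma$. The derivative of the last equation with respect to $s$ is $-(A+B)\ne0$. ∎

## 3. EMBEDDINGS FOR DESCENT WITH JUMPS

### The class of problems

Let $f$ be as in (1), $p=(x,y)$ and $D=[-1,1]^n$. Primes denote derivatives of $f_i$ in its second variable. We assume
$$p_j\,\partial_jf(p)>0\quad\text{whenever }p\in D,\ |p_j|=1.\tag{2}$$
Put $C=\{p\in D:\nabla_yf(p)=0\}$. We use the following terms.

- A *fold* of $f_i$ is a point of $[-1,1]^2$ where $f_i'=f_i''=0$.
- A *fold point* is a point of $C$ for which some $(x,y_i)$ is a fold of $f_i$. We call $i$ its *label*.
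- An *anchor* is a fold point or the origin.
- The *abscissa* of a point is its coordinate $x$. The abscissae of the folds and the number $0$ are *special*.

**Definition 3:** The class $\mathcal F$ consists of the data that satisfy (2) and the following conditions.

**(F1)** At every fold, $\partial_xf_i'\ne0$ and $f_i'''\ne0$. The abscissae of all the folds are pairwise different, and different from $-1,0,1$.

**(F2)** The origin is not in $C$. The critical points of $f$ in $D$ are nondegenerate, and their abscissae are not special.

**(F3)** The value of $f$ at an anchor differs from its value at every other anchor, and at every other point of $C$ with the same abscissa.

Theorem 2 shows that (F1)–(F3) are generic. By (F1) there are finitely many folds, and at most one $f_i''$ vanishes at any point of $C$. Hence $C$ is a regular curve, along which
$$d=(1-x^2)\prod_{i=1}^r f_i''$$
has only simple zeros.

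A *valley* is a component of $\{p\in C:\ |x|<1,\ f_i''>0\text{ for all }i\}$. There are finitely many valleys, and each valley $V$ is a graph over an open interval $I(V)$ of abscissae. Its two ends are fold points or lie on the faces $x=\pm1$. They are regular zeros of $(d,\nabla_yf)$, and they belong to no other valley.

We say that $V$ *crosses* an anchor $a$ if $x_a\in I(V)$. The *level* of $V$ is the least value of $f$ at those of its ends that are fold points, or $+\infty$ if there are none. By (F3), different valleys have different levels unless both levels are infinite.

### The descent rule

Put $a_0=0$. If no valley crossing $a_j$ has level less than $f(a_j)$, stop. Otherwise let $V_{j+1}$ be the valley of least level that crosses $a_j$, and let $a_{j+1}$ be the end at which its level is attained. The values $f(a_j)$ decrease, so the rule stops at some anchor $a$.

**Lemma 2:** Let the data belong to $\mathcal F$.

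(a) Some valley contains a point $c$ with $x_c=x_a$ and $f(c)<f(a)$. From any such $c$, moving along the valley in the direction in which $f$ decreases, one meets a zero of $\partial_xf$ before the valley ends. At the first such zero $p^*$ we have $\nabla f(p^*)=0$, $\nabla^2f(p^*)\succ0$ and $f(p^*)<f(0)$.

(b) If $j\ge1$ and $V_{j+1}$ is defined, then $V_j$ crosses a fold point that is an end of $V_{j+1}$.

**Proof:** (a) Let $c$ minimize $f(x_a,\cdot)$ on $[-1,1]^r$. By (2) it is an interior minimizer. It is not a fold point, since $f_i'''\ne0$ at folds, so it lies on a valley. No anchor lies on a valley, hence $f(c)<f(a)$.

Now take any $c$ as in the statement. Along a valley, the derivative of $f$ with respect to $x$ is $\partial_xf$, and this is nonzero at $c$ by (F2). Suppose that $f$ decreased all the way to an end. By (2) that end is not on a face $x=\pm1$. It would thus be a fold point below $f(a)$, and the rule would not have stopped.

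So $p^*$ exists, and the second derivative of $f$ along the valley is nonnegative there. This derivative is the Schur complement of the positive definite block $\nabla_y^2f$ in the Hessian. The Hessian is nonsingular by (F2), hence positive definite.

(b) Write $x_j$ for the abscissa of $a_j$. The valley $V_{j+1}$ has a smaller level than $V_j$, which has the least level among those crossing $a_{j-1}$. Therefore $x_{j-1}\notin I(V_{j+1})$, whereas $x_j\in I(V_{j+1})$.

It follows that an end point of $I(V_{j+1})$ lies between $x_{j-1}$, included, and $x_j$, excluded. This half-open segment is contained in $I(V_j)\subset(-1,1)$. The corresponding end of $V_{j+1}$ is therefore a fold point crossed by $V_j$. ∎

### Flowcharts

**Definition 4:** A *flowchart* on $\mathbb R^M$ consists of finitely many stations and moves.

- Station $i$ has a tame map $E_i:\mathbb R^M\to\mathbb R^M$. For given data it also has a finite set $Z_i$ of regular zeros of $E_i$, called its *states*.
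- A *move* from $i$ to $j$ has a tame homotopy from $E_i$ to $E_j$. It also has two tame functions, the *domain test* $S^-$ and the *range test* $S^+$, which do not vanish on $Z_i$ and $Z_j$ respectively. The homotopy carries $\{z\in Z_i:S^->0\}$ bijectively onto $\{z\in Z_j:S^+>0\}$.
- At most one move applies to each state.
- The *initial* station has $E(z)=z$ and the single state $0$. No move leaves a *terminal* station.

Two different moves may lead to the same state, so the run of a flowchart need not be reversible.

**Proposition 3.1** *For every flowchart there is a tame homotopy $G$ on $\mathbb R^{M+3}$, with $G(\zeta,0)=\zeta$, that has the following property. If the run from the initial state reaches a terminal station in the state $z^*$, then $G$ carries $0$ to a point whose first $M$ coordinates are $z^*$.*

**Proof:** Take a disc for each station and a band for each move, and join them into an orientable ribbon surface $\mathcal R\subset\mathbb R^3$. We choose it semialgebraic and sufficiently smooth, inside a slightly larger surface $\mathcal S$ that is locally cut out by a function $\sigma$ with nonzero gradient. Write $\mathcal R=\{\psi_0\le0\}$, where $0$ is a regular value of $\psi_0$ on $\mathcal S$. On each band use coordinates $(u,v)\in[0,1]\times[-1,1]$ in which $\psi_0=v^2-1$. None of this depends on the data.

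For $\xi\in\mathcal S$ define $E(z,\xi)$ as follows. It is $E_i(z)$ over disc $i$ and over the adjacent thirds of its bands. Over the middle third of a band it is the homotopy of that move.

Put $\psi=\psi_0$, except on the first and last third of each band, where
$$\psi(z,\xi)=v^2-1+\chi(u)\Big(1-\frac{S(z)}{1+S(z)^2}\Big).$$
Here $S$ is the domain test or the range test, respectively. The bump $\chi$ rises from $0$ to $1$ and falls back within that third, with $\chi'\ne0$ wherever $0<\chi<1$. For a fixed state $z$, the region $\psi\le0$ passes through this third if $S(z)>0$, and is cut there if $S(z)<0$. Its boundary is regular in both cases.

Consider the graph whose vertices are the states of all stations and whose edges are the applications of moves. Let $T$ be the component of the initial state. It is finite, at most one edge leaves each vertex, and no edge leaves $z^*$. Counting edges shows that $T$ is a tree, and that $z^*$ is its only state at a terminal station.

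Inside $\{E=0,\ \psi\le0\}\subset\mathbb R^M\times\mathcal S$, each vertex of $T$ gives a disc and each edge gives a strip joining two discs. Since $T$ is a tree, their union is a disc. Its boundary is a single closed curve of regular solutions of $E=0$, $\psi=0$. This curve passes once along the free boundary of the initial disc and once along that of one terminal disc, and it meets no other terminal disc.

Choose a semialgebraic function $\kappa$ on $\mathcal S$ that equals $1/2$, with two exceptions. On a short free boundary arc of the initial disc it dips below $0$. On such an arc of each terminal disc it rises above $1$. Each time it crosses the level transversally, twice. Extend all functions to $\xi\in\mathbb R^3$ by a retraction onto $\mathcal S$ and a cut-off.

Then $(E,\psi,\sigma,\kappa-s)$ carries a fixed point $(0,\xi_0)$ to a point $(z^*,\xi^*)$. Near $(0,\xi_0)$ this map does not depend on the data. Translate that point to the origin and multiply by the inverse of the Jacobian there. Finally, precede the result by the linear homotopy from the identity. ∎

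## 4. TWO ILLUSTRATIVE EXAMPLES

**The multiplier embedding can end at a maximizer.** Without constraints, and with $A=I$ and $x_0=0$, the embedding of [4] is $tf(p)+(1-t)|p|^2$. Its critical points satisfy $\nabla f+\kappa p=0$, where $\kappa=2(1-t)/t$.

Take an embedded arc $p(\sigma)$, $0\le\sigma\le L$, inside the square, parametrized by length and equal to $(\sigma,0)$ near $0$. Write $p=g_1T+g_2N$ in its tangent and normal frame. Choose the arc so that $g_1>0$ on $(0,\sigma_*)$ and $g_1<0$ on $(\sigma_*,L]$.

Choose $\kappa(\sigma)$ positive on $(0,L)$ and equal to $1/\sigma$ near $0$, with $\kappa'(\sigma_*)>0$, $\kappa(L)=0$ and $\kappa'(L)<0$. Since $g_2(\sigma_*)\ne0$, there is a smooth function $\ell$, equal to $\kappa$ near $0$, such that $u=g_1\ell+\kappa'g_2^2>0$.

Prescribe $\nabla f=-\kappa p$ and $N^T\nabla^2fN=\ell-\kappa$ along the arc, with $f=-x$ near the origin. Extend $f$ so that (2) holds. Along the arc,
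$$\nabla^2f+\kappa I=\begin{pmatrix}-\kappa'g_1&-\kappa'g_2\\-\kappa'g_2&\ell\end{pmatrix}.$$
The second column and $p$ have determinant $-u\ne0$, so the arc is a regular solution curve.

At $\sigma=L$ the matrix has a negative first entry and determinant $-\kappa'u>0$. The curve therefore ends at a nondegenerate local maximizer. Moreover, $f(p(L))-f(0)=-\int\kappa g_1$ is positive if $\kappa$ is large enough after $\sigma_*$. Both facts persist under small changes of $f$, $A$ and $x_0$.

**Ordinary jumps lose information.** Suppose that valleys $V,V',V''$ lie over $(-0.5,0.5)$, $(0.49,0.51)$ and $(0.3,0.9)$. Let $f$ decrease with $x$ along each of them, and let their levels decrease in this order.

A descent step from the right end of $V$ may land on $V'$, and the next one on $V''$. Since $V'$ crosses neither end of $V''$, a search through those ends does not find it again. The rule of Section 3 goes from $V$ directly to $V''$, whose left end is crossed by $V$.

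## 5. MAIN RESULTS

**Theorem 1** *Let $n\ge2$ and $k\ge4$. There is a tame $C^k$ function $\Phi(p,\omega,t)$ for the data in (1), with $\omega\in\mathbb R^{8n+4}$ and $t\in[0,1]$. It depends on a parameter $Q$ in an open subset of a Euclidean space, and it satisfies*
$$\Phi(p,\omega,0)=|p|^2+|\omega-\omega_0|^2,\qquad \Phi(p,\omega,1)=f(p)+|\omega-\omega_1|^2\tag{3}$$
*for fixed $\omega_0,\omega_1$. For all data in $\mathcal F$ and almost every $Q$:*

*(a) the family $\min_{p,\omega}\Phi(p,\omega,t)$ is JJT-regular for $t\in[0,1)$;*

*(b) the component of $\Sigma_{gc}$ through $(0,\omega_0,0)$ is a compact arc of points of Types 1 and 3, and its other end is $(p^*,\omega_1,1)$, where*
$$\nabla f(p^*)=0,\qquad\nabla^2f(p^*)\succ0,\qquad f(p^*)<f(0).$$

**Proof:**

First step: **A flowchart for the descent rule.**

*Registers.* We use three valley registers and one cursor. An empty register or cursor is held at $0$ by the identity map.

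A full valley register contains the left and right ends $p^-,p^+\in\mathbb R^n$ of a valley. They are held by $(\mp d,\nabla_yf)(p^\pm)=0$.

An open cursor is a pair $(a,y)\in\mathbb R^n\times\mathbb R^r$. Here $a$ is an anchor, held by $a=0$ or by $a-p^\pm=0$ for a specified end in a specified register. Write $a=(x_a,a_1,\dots,a_r)$ and put
$$e_i(y_i)=(1-y_i^2)\,g_i(y_i),\qquad g_i(y_i)=f_i'(x_a,y_i).$$
If $a$ is a fold point with label $i$, we instead let $g_i$ be the divided difference of $f_i'(x_a,\cdot)$ with nodes $a_i,a_i,y_i$. It equals $f_i'(x_a,y_i)/(y_i-a_i)^2$ for $y_i\ne a_i$, and it is nonzero at $y_i=a_i$.

By (F1) and (2), all zeros of $e_i$ in $[-1,1]$ are simple. Those with $e_i'>0$ are exactly the points where $f_i'=0<f_i''$. The coordinate $y_i$ of the cursor is one of the zeros of $e_i$ in $[-1,1]$, held by $e_ie_i'=0$. The derivative of this equation at such a zero is positive.

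There are $M=6n+n+r=8n-1$ unknowns. A station records which registers are full, whether the cursor is open, and the source and label of its anchor. Its states are *all* the contents just described.

*Tests.* Consider a finite decision tree in which each question is the sign of a tame function that is nonzero whenever it is consulted. Such a tree gives a single test. Indeed, for each leaf multiply the $(k+1)$-th powers of the positive parts of the signed functions leading to it. Then add these products with the sign of the answer. The following questions are available.

1. *Which factor vanishes?* If exactly one of $b_1,\dots,b_l$ is zero, then $\prod_{j\ne i}b_j^2-b_i^2$ is positive when $b_i=0$ and negative otherwise. This decides whether an end is a fold point and with which label, and whether $y_i=\pm1$.

2. *What is the sign of $e_i'(y_i)$?*

3. *Are two ends, or two folds of $f_i$, equal?* They are regular zeros $u,u'$ of one square system $F$. Changing one coordinate at a time gives $F(u')-F(u)=N(u,u')(u'-u)$, where $N$ is a tame matrix of divided differences and $N(u,u)=DF(u)$. The function $2\det N(u,u')^2-\det N(u,u)^2$ is positive if $u=u'$ and negative otherwise.

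4. *Comparisons.* We can compare the abscissae of an anchor and an end, and the values of $f$ at two anchors. We can also compare $f(a)$ with $f(x_a,y)$ when all $e_i'>0$. By (F1) and (F3), every tie is detected by question 3.

In particular, we can compare levels and decide whether a stored valley crosses a stored anchor. A question is executed by two moves with constant homotopy and complementary tests.

*Moves.* We need three more kinds of moves, together with their reverses.

**Open.** The cursor is empty, and the domain test checks that the chosen anchor has the required kind and label. A linear homotopy brings $a$ to that anchor and $y$ to $(-1,\dots,-1)$. A second one replaces $y_i+1$ by $e_ie_i'$. The range test checks that all $y_i=-1$.

**Advance $y_i$.** The domain test is $y_i\ne1$ and the range test is $y_i\ne-1$. Let $\eta(s)$ be a semialgebraic parametrization, with nonzero speed, of one positive turn around the complex unit circle starting at $1$. Use the equation
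$$\tfrac12\operatorname{Im}\big[(e_i'+\sqrt{-1}\,e_i)^2\,\overline{\eta(s)}\big]=0,$$
which is $e_ie_i'=0$ at both ends. Between consecutive zeros of $e_i$, the number $e_i'+\sqrt{-1}\,e_i$ stays in one open half-plane. The argument of its square goes from $0$ to $2\pi$ and remains strictly between them. Thus $s$ is a function of $y_i$ on a regular arc that carries each zero to the next.

**Load.** The domain test is that all $e_i'>0$. Then $c=(x_a,y)$ lies on a valley $V$ crossing $a$. For an empty valley register, with $p^\pm=(x^\pm,y^\pm)$, apply the following linear homotopies in turn.

- Replace the equations $p^\pm$ by $p^\pm-c$.
- Replace $y^\pm-y$ by $\nabla_yf(p^\pm)$. The points do not move, because the Jacobians are triangular with positive diagonal.
- Replace the equations of $y$ by $y-y^+$, which does not move $y$, and then by $y$.
- Replace $x^\pm-x_a$ by $\mp d(p^\pm)$. By Lemma 1, this carries $p^\pm$ along $V$ to its ends.
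- Replace the equations of $a$ by $a$.

The cursor is now empty and the register contains $V$. The range test checks that the chosen anchor has the required kind and label, and that the stored valley crosses it. Such a valley has exactly one point with abscissa $x_a$, so the move is a bijection.

*The program.* By advancing and retreating the coordinates $y_i$, the cursor can run through all its positions in lexicographic order. It can always return to $(-1,\dots,-1)$ and close. Together with Load and its reverse, this gives two operations:

- a register can run through all valleys that cross an available anchor;
- a register can be emptied if its valley crosses an available anchor.

Load frees the cursor, so these operations can be nested.

At the start of round $j$, register $R_1$ contains $V_j$, or is empty if $j=0$. Everything else is empty. Let $R_2$ run through the valleys crossing $a_j$. For each one of level less than $f(a_j)$, let $R_3$ run through them too and look for a smaller level. Empty $R_3$ after each such search.

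If this finds $V_{j+1}$, keep it in $R_2$. For $j\ge1$, empty $R_1$, using an end of $V_{j+1}$ as the anchor. This is possible by Lemma 2(b). Then exchange the roles of $R_1$ and $R_2$ and begin the next round.

Otherwise the rule has stopped. Put the cursor at the first point $c$ allowed by Lemma 2(a), and enter a terminal station.

The number $j$ is never stored, so finitely many stations suffice. We have a flowchart whose run terminates for all data in $\mathcal F$.

Second step: **A homotopy from the identity to $\nabla f$.**

Let $G(\zeta,s)$, $\zeta\in\mathbb R^{8n+2}$, be given by Proposition 3.1. At the end of its arc, the cursor coordinates of $\zeta$ give $c=(x_a,y)$.

Introduce a new unknown $p\in\mathbb R^n$, and first run $(p,G(\zeta,s))$. Keeping $G(\zeta,1)$ fixed, change the equations of $p$ by the linear homotopies
$$p\ \longrightarrow\ p-c\ \longrightarrow\ (x-x_a,\nabla_yf(p))\ \longrightarrow\ \nabla f(p).$$
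The first two bring $p$ to $c$ and leave it there. By Lemma 1, with $A=x-x_a$ and $B=-\partial_xf$, the third carries $c$ to the point $p^*$ of Lemma 2(a). Finally, run $(\nabla f(p),G(\zeta,1-s))$.

The concatenation is a tame homotopy $H$ from $(p,\zeta)$ to $(\nabla f(p),\zeta)$ that carries $0$ to $(p^*,0)$. We take it of class $C^{k+4}$, and independent of $s$ for $s\le1/3$ and for $s\ge2/3$. Write $w=(p,\zeta,s)$, and let $\Gamma$ be its arc over $0\le s\le1$.

Third step: **From the homotopy to a parametric problem.**

Let $\chi$ be a sufficiently smooth semialgebraic function that is positive exactly on $(1/3,2/3)$ and at most $\min(s-1/3,\,2/3-s)$ there. For $|\epsilon_0|+|\epsilon|<1$ put
$$\tau(w)=s+\chi(s)\Big(\epsilon_0+\frac{\epsilon\cdot w}{\sqrt{1+|w|^2}}\Big).$$
Then $\tau\in(1/3,2/3)$ when $s\in(1/3,2/3)$, and $\tau=s$ otherwise. Where $\chi>0$, the map $w\mapsto\chi(s)(1,w/\sqrt{1+|w|^2})$ is an immersion. By the parametric Sard lemma, $\tau|_\Gamma$ therefore has only nondegenerate critical points for almost every $(\epsilon_0,\epsilon)$. Fix such a value.

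Let $v$ be the vector of signed maximal minors of $DH$, normalized so that its last entry is $\det D_{(p,\zeta)}H$. Then $DH\,v=0$ and $|v|^2=\det(DH\,DH^T)$. A dot denotes differentiation along $v$. Put
$$\rho=\dot\tau^2+\ddot\tau^2,\qquad \pi=3|v|^4\dot\tau\ddot\tau+(|v|^4)^{\boldsymbol\cdot}\,\dot\tau^2 .$$
We have $\rho>0$ on $\Gamma$, and $\rho>0$ implies $v\ne0$. Moreover,
$$(|v|^4\dot\tau^3)^{\boldsymbol\cdot}=\pi\dot\tau,\qquad\text{and}\qquad\dot\pi=3|v|^4\ddot\tau^2\ \text{ wherever }\dot\tau=0.\tag{4}$$

The vector $\xi=\nabla(|v|^4\dot\tau^3)-\pi\nabla\tau$ is orthogonal to $v$ and divisible by $|v|^2$. Hence
$$\varphi=|v|^4\dot\tau^3-H^T(DH\,DH^T)^{-1}DH\,\xi$$
is a polynomial in $H$, $\tau$ and their derivatives. At every regular zero of $H$ it satisfies $\nabla\varphi=\pi\nabla\tau$.

With one more unknown $\theta$, and weights $\Lambda_1,\Lambda_2$ to be chosen, define
$$\Phi_*=\Lambda_1|H|^2+\Lambda_2\,\dot\tau\,(t-\tau)^2-\pi(t-\tau)-\varphi+(\theta\rho-1)^2 .$$
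Its gradient in $(w,\theta)$ vanishes on the curve
$$Z=\{H=0,\ t=\tau,\ \theta\rho=1\}.$$

In the local coordinates $(w,\theta\rho-1)$, the Hessian on $Z$ is $W\oplus2$. Here $W=2\Lambda_1DH^TDH+W_0$, and $W_0$ does not depend on $\Lambda_1$. The derivative of the gradient with respect to $t$ is $(-\mu,0)$, where
$$\mu=2\Lambda_2\dot\tau\nabla\tau+\nabla\pi .$$
The weights multiply terms that vanish to second order on $Z$, so only their values enter these expressions. Differentiating the critical point equation along $Z$ gives
$$Wv=\dot\tau\,\mu,\qquad \mu\cdot v=2\Lambda_2\dot\tau^2+\dot\pi.\tag{5}$$

By (4), $\mu\cdot v>0$ for all sufficiently large $\Lambda_2$. Then $DH$ is injective on $\mu^\perp$, so $W$ is positive definite on $\mu^\perp$ for all sufficiently large $\Lambda_1$.

These choices can be made independently of the data. Let $u$ list the derivatives of $H$ and $\tau$ up to order four. The thresholds for $\Lambda_2$, and then for $\Lambda_1$, are locally bounded semialgebraic functions on the closed set $\{(u,\theta):\theta\rho(u)=1\}$. Such functions have polynomial growth [3]. We may therefore take both weights to be fixed powers of $2+|u|^2+\theta^2$, and $\Phi_*$ is tame.

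By (5), the line $\mathbb Rv$ and the hyperplane $\mu^\perp$ are complementary and $W$-orthogonal, and $v^TWv$ has the sign of $\dot\tau$. Each point of $Z$ thus falls under one of three cases.

- If $\dot\tau>0$, it is of Type 1 with positive definite Hessian.
- If $\dot\tau<0$, it is of Type 1 with index one.
- If $\dot\tau=0$, then $\ker W=\mathbb Rv$, $\mu\cdot v\ne0$ and $\ddot\tau\ne0$. It is of Type 3.

Fourth step: **The end problems and regularity.**

Choose a semialgebraic $C^k$ function $\chi_1$ with values in $[0,1]$, equal to $0$ for $t\le7/8$ and to $1$ at $t=1$. Put
$$\vartheta=(1-\chi_1(t))(\theta\rho-1)+\chi_1(t)\theta,$$
$$\Phi_0=|p|^2+|\zeta|^2+(s-t)^2+(\theta-1)^2,$$
$$\Phi_1=f(p)+|\zeta|^2+(s-t)^2+\vartheta^2.$$
Using convex combinations that depend only on $t$, define $\tilde\Phi$ as follows. It passes from $\Phi_0$ to $\Phi_*$ on $[0,1/3]$, equals $\Phi_*$ on $[1/3,3/4]$, passes to $\Phi_1$ on $[3/4,7/8]$, and equals $\Phi_1$ afterwards.

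Let $\nu(p)\ge0$ be a tame function that vanishes exactly when $p\in D$ and $\nabla^2f(p)\succeq0$. It can be built from powers of the negative parts of $1-p_j^2$ and of the principal minors of the Hessian. Put
$$\Xi=|H|^2+(t-\tau)^2+\vartheta^2+(t-2/3)_+^{k+1}\,\nu(p).$$
We claim that every zero of $\Xi$ is a critical point of $\tilde\Phi$ of Type 1 or 3.

- For $t\le1/3$, a zero has $p=0$, $\zeta=0$, $s=t$ and $\dot\tau=\rho=\theta=1$. Both $\Phi_0$ and $\Phi_*$ have a critical point with positive definite Hessian there.
- For $1/3\le t\le3/4$, the third step applies.
- For $t>3/4$, a zero has $\zeta=0$, $s=t$ and $\nabla f(p)=0$, and $\nabla^2f(p)\succ0$ by (F2). Hence $\dot\tau=\det\nabla^2f(p)>0$ and $\partial_\theta\vartheta>0$. So $\Phi_1$ has a critical point with positive definite Hessian there. For $t\le7/8$, the same holds for $\Phi_*$.

Finally let $\omega=(\zeta,s,\theta)$ and
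$$\Phi=\tilde\Phi+t(1-t)\,\Xi^2\,q(p,\omega,t),$$
where $q$ is a polynomial of degree at most three. The parameter $Q$ consists of $\epsilon_0$, $\epsilon$ and the coefficients of $q$. Then (3) holds. At a zero of $\Xi$ the added term vanishes to fourth order, so the type of the critical point is unchanged.

On the open set $\{\Xi>0,\ 0<t<1\}$, the 3-jet of $\Phi$ is an affine surjective function of $q$. Put $N=9n+4$. The jets of critical points that are of neither Type 1 nor Type 3 form a finite union of manifolds of codimension at least $N+2$. The domain has dimension $N+1$, so these jets are avoided for almost every $q$. This proves (a).

Lift $\Gamma$ by $t=\tau(w)$ and $\vartheta=0$. The result is a compact arc of zeros of $\Xi$ that joins the two points in (b). Near each of its points $\Sigma_{gc}$ is a regular curve, so the arc is a whole component. This proves (b). ∎

Next we show that Theorem 1 applies to almost every quadratic perturbation of the data.

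**Theorem 2** *Fix smooth $f_1,\dots,f_r$. For almost every $(\alpha,\beta,\gamma)\in\mathbb R^{1+2r}$, conditions (F1)–(F3) hold for*
$$f+\alpha x+\sum_i(\beta_iy_i+\gamma_iy_i^2).$$
*The class $\mathcal F$ is open and dense among the data satisfying (2), in the $C^4$ topology on $[-1,1]^2$.*

**Proof:** Below, $f_i$ denotes the perturbed function. The map $(f_i',f_i'')$ is a submersion in $(\beta_i,\gamma_i)$. For almost every parameter its zeros are therefore regular, which means $\partial_xf_i'\,f_i'''\ne0$.

Near such a parameter a fold $(x,\eta)$ moves smoothly, and
$$\partial_xf_i'\,dx=-(d\beta_i+2\eta\,d\gamma_i).\tag{6}$$
This differential is nonzero. For two different folds with the same abscissa, the two differentials are linearly independent. Hence (F1) holds almost everywhere, and clearly so does $0\notin C$.

Near a parameter with these properties, the finitely many points of $C$ with special abscissa move smoothly. Let $a$ be an anchor, and let $c\ne a$ be a point of $C$ with the same abscissa. Choose a $y$-coordinate with $c_j\ne a_j$, and perturb $f_j$ in the direction $(y_j-a_j)^2$. Up to a constant, this is a direction in $(\beta_j,\gamma_j)$.

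By (6), the common abscissa does not move to first order. Also $\nabla_yf=0$ at $c$, and either the same holds at $a$ or $a$ is the fixed origin. Hence $f(c)-f(a)$ changes at the rate $(c_j-a_j)^2\ne0$. It is therefore nonzero for almost every $(\beta,\gamma)$.

The parameter $\alpha$ moves neither $C$ nor the folds. For all but finitely many $\alpha$, anchors with different abscissae have different values, and $\partial_xf\ne0$ at the points of $C$ with special abscissa. By Sard's theorem, all critical points are nondegenerate for almost every $(\alpha,\beta)$.

This proves the first claim, and density follows. Under (2), the conditions concern finitely many regular zeros of systems that depend continuously on the data, including the equations $g_i=0$ of the first step. They are therefore open. ∎

**Corollary 5.1** *Consider the problem*
$$\min\ \sum_iF_i(x,y_i,u_i)\quad\text{s.t.}\quad B_i(x,y_i)u_i=b_i(x,y_i),\quad i=1,\dots,r,$$
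*with smooth data. Suppose that each $F_i$ is uniformly strongly convex in the vector $u_i$, and that each $B_i$ has full row rank. Let $f_i(x,y_i)$ be the optimal value of the $i$-th problem in $u_i$. If these functions belong to $\mathcal F$, the embedding of Theorem 1 applied to them yields a strict local minimizer of the constrained problem, for almost every $Q$.*

**Proof:** The inner problems have unique solutions and nonsingular KKT systems, so their solutions and values are smooth. At every feasible point the objective is at least $f(x,y)$, with equality only at the inner solutions. ∎

The last theorem explains why we insisted on a semialgebraic formula. Without that restriction the structure (1) is not needed, because the formula can simply try starting points one after another.

**Theorem 3** *Drop the word "semialgebraic" from Definition 1, and allow any fixed number of auxiliary variables. Then, for every $n$, there is an embedding satisfying (3) with the following property. Let $f\in C^\infty(\mathbb R^n)$ satisfy (2) and have only nondegenerate critical points in $D$. For almost every parameter, conclusions (a) and (b) of Theorem 1 hold, except possibly for the inequality $f(p^*)<f(0)$.*

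**Proof:** Take a dense sequence $o_j^0$ in the interior of $D$ and a parameter $o\in(-1,1)^n$. Choose $\delta_j>0$ tending to $0$ and so small that $o_j=o_j^0+\delta_jo$ stays in the interior.

By (2) and the parametric Sard lemma, for almost every $o$ each homotopy $(1-s)(z-o_j)+s\nabla f(z)$ carries $o_j$ to a critical point $c_j\in D$; see [7]. If $o_j$ is close enough to a minimizer of $f$ on $D$, then $c_j$ is that minimizer. Indeed, when $o_j$ equals the minimizer, the constant arc is regular.

Form an infinite flowchart with at most one state at each station. It goes from $o_j$ to $c_j$ and stops if $\nabla^2f(c_j)\succ0$. Otherwise it returns to $o_j$ and passes to $o_{j+1}$. The test is $\pm|\det\nabla^2f|^{k+1}$, with the plus sign exactly on positive definite matrices.

The run terminates, and the component of the initial state is finite. The proof of Proposition 3.1 thus applies, with a locally finite ribbon. In the second step, use the linear homotopies $p\to p-z\to\nabla f(p)$. The third and fourth steps are unchanged. ∎

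## 6. CONCLUSIONS

For generic objectives of the form (1) that satisfy (2), one semialgebraic JJT-regular embedding leads from the trivial solution to a strict local minimizer below the starting point. This includes generic problems in two variables satisfying (2). The embedding studied in [4] has neither guarantee, already in the plane.

The construction shows what pathfollowing can achieve and is not proposed as a numerical method. It is not an augmented Lagrangian embedding. We give no bound on the length or conditioning of its curve, and we do not claim that the intermediate problems are bounded below.

Lemma 2(b) depends on the coupling variable being scalar. We therefore make no claim about semialgebraic embeddings for general objectives in three or more variables, or for constraints other than those of Corollary 5.1.

## REFERENCES

[1] Bennett, C.H., "Logical reversibility of computation", *IBM Journal of Research and Development*, 17 (1973) 525–532.

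[2] Blum, M., and Kozen, D., "On the power of the compass (or, why mazes are easier to search than graphs)", *19th Annual Symposium on Foundations of Computer Science*, 1978, 132–142.

[3] Bochnak, J., Coste, M., and Roy, M.-F., *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] Bouza-Allende, G., and Guddat, J., "A note on embeddings for the augmented Lagrange method", *Yugoslav Journal of Operations Research*, 20 (2) (2010) 183–196.

[5] Bouza Allende, G., and Guddat, J., "A new regular multiplier embedding", *Kybernetika*, 49 (2) (2013) 236–257.

[6] Canny, J.F., *The Complexity of Robot Motion Planning*, MIT Press, Cambridge, 1988.

[7] Chow, S.-N., Mallet-Paret, J., and Yorke, J.A., "Finding zeroes of maps: homotopy methods that are constructive with probability one", *Mathematics of Computation*, 32 (1978) 887–899.

[8] Dentcheva, D., Guddat, J., et al., "Pathfollowing methods in nonlinear optimization III: Lagrange multiplier embedding", *ZOR*, 41 (1995) 127–152.

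[9] Diener, I., "Trajectory nets connecting all critical points of a smooth function", *Mathematical Programming*, 36 (1986) 340–352.

[10] Goldberg, P.W., Papadimitriou, C.H., and Savani, R., "The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions", *ACM Transactions on Economics and Computation*, 1 (2) (2013).

[11] Guddat, J., Guerra Vasquez, F., and Jongen, H.Th., *Parametric Optimization: Singularities, Pathfollowing and Jumps*, Teubner and John Wiley, Chichester, 1990.

[12] Jongen, H.Th., Jonker, P., and Twilt, F., "Critical sets in parametric optimization", *Mathematical Programming*, 34 (1986) 333–353.

[13] Kontogiannis, A., Panageas, I., and Pollatos, V., "The computational complexity of avoiding strict saddle points in constrained optimization", arXiv:2604.02285, 2026.

[14] Lange, K.-J., McKenzie, P., and Tapp, A., "Reversible space equals deterministic space", *Journal of Computer and System Sciences*, 60 (2000) 354–367.

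[15] Watson, L.T., "Theory of globally convergent probability-one homotopies for nonlinear programming", *SIAM Journal on Optimization*, 11 (3) (2000) 761–780.
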